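\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\Rf}{\mathrm{Ref}}

\title{Audits Under Memory and Data Constraints:\\ A Product Law for Less Discriminatory Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A claimant who alleges disparate impact may have to show that a large model has a less discriminatory alternative (LDA), without having the means to train one. Cen et al.\ (2025) propose training small models on a small sample and extrapolating the loss-fairness Pareto frontier with a scaling law. Their proposal raises a question about every procedure of this kind: how far beyond its own resources can an audit reach while remaining statistically sound?

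We show that the answer is the \emph{product} of the audit's memory and its data. Consider any sound audit that makes $p$ passes over $n$ records with $s$ bits of memory. Wherever it reliably certifies an LDA, a model with the certified fairness gap and nearly the certified loss can be learned from $\widetilde O(p^2sn)$ labeled records. Such a model can also be specified with about that many bits. This holds for every feature distribution, with no assumption on the form of the labels or of the audit. The bound is tight up to logarithms and one factor of $p$. Thus, models with $N^-$ parameters trained on $D^-$ records can speak for training sets of size about $N^-D^-$, and no larger. The proof rests on a new de Finetti-type theorem for multi-pass algorithms with bounded memory.
\end{abstract}

\section{Introduction}

In a disparate impact case, a defendant can justify a disparity by showing that the challenged practice serves a business need. The claimant can then prevail by establishing a \textbf{less discriminatory alternative (LDA)}: a practice that serves the same need with a smaller disparity. When the practice is a large AI model, the claimant usually has neither the data nor the hardware to build a competitor.

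Cen et al.~\cite{cen} call this the resource-information asymmetry, and they suggest that the claimant prove that an LDA \emph{exists} without producing it. Their claimant trains a few models with $N^-$ parameters on $D^-$ records, fits a scaling law to the resulting loss-fairness Pareto frontiers (PFs), and evaluates it at the defendant's scale $N^+\gg N^-$, $D^+\gg D^-$. The law is derived from a particular data generating process and a symmetry assumption.

A defendant can be expected to dispute such assumptions. A court would then want an audit that is \textbf{sound}, meaning that it rarely reports an LDA when there is none. It is not obvious how much extrapolation survives this demand. A sound audit might be able to certify only what it could train itself. Alternatively, a cleverer use of small models might reach any scale.

\subsection{Contributions}

We determine the reach of sound audits. We model an audit as an arbitrary algorithm whose memory, sample size, and number of passes are limited. Memory is the natural counterpart of model size, since a claimant who trains a small model carries little more than its parameters from one record to the next. We make three contributions.
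\begin{enumerate}
\item \textbf{A product law (Theorem~\ref{thm:main}).} What a sound audit certifies with $s$ bits, $n$ records, and $p$ passes can be attained, up to $\varepsilon$ in loss, from $\widetilde O(p^2sn/\varepsilon)$ labeled records. Hence \emph{every} lower bound on the data needed to learn an LDA is also a lower bound on the memory times the data needed to prove that one exists.
\item \textbf{A matching audit (Theorem~\ref{thm:tight}).} There are tasks on which a sound audit certifies an LDA that takes $\widetilde\Omega(n\min\{ps,n\})$ records to learn. For polylogarithmically many passes, the two bounds agree up to logarithms.
\item \textbf{A de Finetti-type theorem (Theorem~\ref{thm:definetti}).} After a short hint about the population, no multi-pass algorithm with bounded memory can distinguish true labels from labels drawn independently from the posterior mean. The prior over populations is arbitrary.
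\end{enumerate}

\section{Proving That an LDA Exists and Its Relation to Producing One}\label{sec:example}

The following example shows that existence can be cheaper than production. Applicants fall into $k$ equally likely types, and type is independent of the protected attribute. The claimant believes that type determines suitability for the job. If so, a lookup table with $k$ entries is accurate and has no disparity. Filling in that table takes on the order of $k$ records.

The claimant can instead memorize $r$ records and scan the rest of a sample of size $n$ for applicants of the same types. About $rn/k$ matches will occur. If there are enough matches and the labels always agree, the claimant has good evidence that the table exists. This works for $k$ as large as about $rn$, although the claimant has then seen only a small part of the table.

Real tasks have geometry and shared structure, and real audits run gradient descent for several epochs. One might expect these features to allow a much longer reach. Our main result is that they do not.

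\section{Formal Problem Statement}

\subsection{Setup}

A \emph{record} $(X,A,Y)\in\cZ=\cX\times\{0,1\}\times\{0,1\}$ consists of features, a sensitive attribute, and a label. The set $\cX$ is finite but arbitrarily large. We fix any law $\mu$ of $(X,A)$ under which both groups have positive probability. We treat $\mu$ as public, so labeled records are the scarce resource. A \emph{population} is a function $\theta:\cX\times\{0,1\}\to[0,1]$. It defines the law $P_\theta$ under which $(X,A)\sim\mu$ and $Y\mid X,A\sim\mathrm{Ber}(\theta(X,A))$.

As in \cite{cen}, a model $f:\cX\times\{0,1\}\to(0,1)$ is judged by its binary cross-entropy and its demographic parity gap:
\begin{align*}
\cL(\theta,f)&=-\E_{P_\theta}\big[Y\ln f(X,A)+(1-Y)\ln(1-f(X,A))\big],\\
\Delta(f)&=\big|\E_\mu[f(X,A)\mid A=1]-\E_\mu[f(X,A)\mid A=0]\big|.
\end{align*}
Let $\cF$ be any finite class of models, such as all networks with $N^+$ parameters at machine precision. Fix a loss target $\ell\in[0,1]$ and a gap target $\gamma\ge0$, and let $\cF_\gamma=\{f\in\cF:\Delta(f)\le\gamma\}$. We say that $\theta$ \emph{has an LDA} if $\cL(\theta,f)\le\ell$ for some $f\in\cF_\gamma$. Typically, $\ell$ is the loss of the contested model and $\gamma$ is smaller than its gap.

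\subsection{Our objective: The reach of sound audits}

\begin{definition}[Audit]
An \emph{$(n,s,p)$-audit}, with $n\ge2$ and $s,p\ge1$, reads $n$ records in a fixed order, $p$ times over. It keeps a state in $\{0,1\}^s$ with a fixed initial value. Each new state is an arbitrary function of the old state, the current record, the position, the pass number, and a random seed. The final state and the seed determine whether the audit accepts. We write $\acc(\theta)$ for its acceptance probability on i.i.d.\ records from $P_\theta$.
\end{definition}

Running time is unrestricted. Fixed side information, such as $\mu$ or a frozen pretrained model, does not count toward $s$.

The procedure of \cite{cen} fits this definition when the data order is fixed. Suppose it trains $J$ small models side by side with SGD or Adam at fixed precision, scores them on a test split, and extrapolates. Then $n=O(D^-)$, $s=O(JN^-)$, and $p$ is the number of epochs plus one. A procedure that outputs a whole PF gives one audit for each point $(\gamma,\ell)$.

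\begin{definition}[Certification]\label{def:cert}
An audit \emph{certifies} a nonempty set $\cP$ of populations if the following hold.
\begin{enumerate}
\item[(i)] \emph{Power:} $\acc(\theta)\ge2/3$ for every $\theta\in\cP$.
\item[(ii)] \emph{Soundness:} $\acc(\theta)\le1/3$ for every $\theta$ in the convex hull of $\cP$ that has no LDA.
\end{enumerate}
\end{definition}

An audit that is sound for all populations certifies the entire set on which it has power. Condition (ii) is weaker, so it also admits audits that rely on a convex modeling assumption, such as monotonicity or a Lipschitz bound. Our objective is to find how hard it can be to \emph{produce} an LDA on a set that an $(n,s,p)$-audit certifies. Throughout, we write
\[
s_*=\min\{p^2s,\,n\}.
\]

\section{Main Result: A Product Law for Audits}

We first state the result that drives the proof, and then the product law. The proofs are in Appendices~\ref{app:lemmas}--\ref{app:main}. Entropy $H$, mutual information $I$, and divergence $\KL$ are measured in nats.

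\subsection{Intermediate result}

A \emph{prior} is a finitely supported distribution over populations. Let $\Theta$ be drawn from a prior and let $Z\sim P_\Theta^M$ consist of $M$ records. Only the labels depend on $\Theta$, so
\begin{equation}\label{eq:onebit}
I(\Theta;Z)\le M\ln2 .
\end{equation}

\begin{definition}[Regular prior]
A prior $\pi$ is \emph{$M$-regular} if, for $\Theta\sim\pi$ and $Z\sim P_\Theta^M$, every finite-valued $Q$ that is independent of $Z$ given $\Theta$ satisfies $I(Q;Z)\le\frac14I(Q;\Theta)$.
\end{definition}

\begin{theorem}\label{thm:definetti}
Let $\pi$ be an $M$-regular prior with mean $\bar\theta$, where $M\ge2$. Every $(n,s,p)$-audit satisfies
\[
\big|\E_{\Theta\sim\pi}\,\acc(\Theta)-\acc(\bar\theta)\big|\;\le\;26\,\lceil\log_2n\rceil^2\,(\log_2M)\,\sqrt{\frac{n\,s_*}{M}} .
\]
\end{theorem}

\paragraph{Interpretation.} Records from a random population are correlated, because they share $\Theta$. Records from $\bar\theta$ are independent. Theorem~\ref{thm:definetti} says that an audit cannot detect the difference until its memory times its data approaches $M$.

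\paragraph{Understanding the regularity condition.} Regularity is a strong data processing inequality: $M$ records reveal at most a quarter of any piece of information about $\Theta$. It will not be an assumption of our main result. Lemma~\ref{lem:regular} shows that \emph{every} prior becomes $M$-regular after we condition on a hint that carries $O(M)$ nats about $\Theta$.

\subsection{Main result: What can be certified can be learned}

Let $I_M(\cP)$ be the supremum of $I(\Theta;Z)$ over priors on $\cP$, where $Z\sim P_\Theta^M$. By \eqref{eq:onebit}, $4I_M(\cP)\le3M$.

\begin{theorem}[Product law]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose an $(n,s,p)$-audit certifies $\cP$, and let
\[
M=\big\lceil C_0\cdot n\cdot\min\{p^2s,\,n\}\cdot\log_2^6n\big\rceil .
\]
\begin{enumerate}
\item[(a)] \emph{Data.} For every $D\ge0$, there is a learner that maps $D$ records to a weighted average $\hat f$ of models in $\cF_\gamma$. Its output always satisfies $\Delta(\hat f)\le\gamma$, and for every $\theta\in\cP$,
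\[
\E\,\cL(\theta,\hat f)\;\le\;\ell+\frac{4I_M(\cP)}{D+1}\;\le\;\ell+\frac{3M}{D+1}.
\]
\item[(b)] \emph{Description length.} For every $\varepsilon\in(0,1]$, there is a subclass $\cG\subseteq\cF_\gamma$ with
\[
\log|\cG|=O\big(M/\varepsilon+\log|\cX|\big)
\]
such that every $\theta\in\cP$ has some $f\in\cG$ with $\cL(\theta,f)\le\ell+\varepsilon$.
\end{enumerate}
The learner and the subclass may depend on $\mu$, $\cF$, and $\cP$, but not on $\theta$.
\end{theorem}

\paragraph{Interpretation.} An audit outputs a single bit and need not construct any model. Even so, part (a) shows that the point it certifies on the loss-fairness plane can be approached by training on about $M$ records, with no concession on fairness. Part (b) shows that about $M$ bits suffice to name a nearly as good model within the defendant's own class. (The term $\log|\cX|$ is the length of one record.) Neither bound depends on the size of $\cF$.

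\paragraph{Key proof intuition.} Put any prior on $\cP$ and reveal the hint that makes it regular. By Theorem~\ref{thm:definetti}, the audit accepts the posterior mean with probability above $1/3$. By soundness, the posterior mean has an LDA. Loss is affine in the population, so this LDA is just as good on average for the true population, and it depends only on the hint. A minimax argument then removes the prior.

Most of the work is in Theorem~\ref{thm:definetti}. Following \cite{dinur,lilyu}, we repeatedly halve the stream and ask whether the audit can tell that two adjacent blocks share a population. For an arbitrary prior, this meets two obstacles.

First, a record is no longer fresh after one pass, because it is correlated with the memory. We handle this with a \emph{refresh} operation (Lemma~\ref{lem:refresh}). It replaces records in a block by fresh ones, keeps the memory states unchanged, and preserves the block's conditional law exactly, all without knowing the population. What remains of the old block carries little information. It follows that two blocks look independent once we condition on a suitable number of extra records (Lemma~\ref{lem:two}).

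Second, those extra records must be private to the two blocks, since otherwise the rest of the stream could adapt to them. They must then be removed again. Regularity makes this possible: each round of conditioning and resampling halves the mutual information between the two populations (Lemma~\ref{lem:contract}), so logarithmically many rounds make them nearly independent.

\section{Applying the Product Law to the LDA Requirement}

\paragraph{The cost of evidence.} Let $\cP$ be the populations on which a claimant hopes to prevail. Let $D^+$ be the fewest records with which any learner attains gap at most $\gamma$ and expected loss at most $\ell+\varepsilon$ throughout $\cP$. Theorem~\ref{thm:main}(a) gives $D^+\le3M/\varepsilon$. For a constant number of small models and epochs, and constant $\varepsilon$, this reads
\[
D^+=\widetilde O\big(D^-\cdot\min\{N^-,D^-\}\big).
\]
A court that limits discovery to $D^-$ records therefore also imposes a memory requirement of about $D^+/D^-$ bits on the claimant. Note that $D^+$ is what the task requires, which may be less than what the defendant used.

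\paragraph{The cost of compliance.} The same inequality can help a claimant. A defendant may concede that an LDA exists but argue that the data needed to find it would be an undue hardship. On populations where a sound audit reliably accepts, the audit's own budget bounds that data cost.

\paragraph{Tasks that obey a scaling law.} One might hope to extrapolate further when the PF really does follow a power law. The limit persists, at any level of accuracy.

\begin{corollary}\label{cor:power}
Let $a,b>0$, $\alpha\in(0,1)$, and $\ell_\infty\ge0$. Suppose that the following hold for every $D\ge0$.
\begin{enumerate}
\item[(i)] Some learner using $D$ records has expected loss within $b(D+1)^{-\alpha}$ of the Bayes loss on every $\theta\in\cP$.
\item[(ii)] Every learner using $D$ records whose outputs have gap at most $\gamma$ has expected loss at least $\ell_\infty+a(D+1)^{-\alpha}$ on some $\theta\in\cP$.
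\end{enumerate}
If an $(n,s,p)$-audit certifies $\cP$, then $\ell\ge\ell_\infty+cM^{-\alpha}$, where $M$ is as in Theorem~\ref{thm:main} and $c>0$ depends only on $a,b,\alpha$.
\end{corollary}

In other words, a sound audit can follow the scaling curve only as far as $D=O(M)$.

\section{Tightness of the Product Law}

The audit of Section~\ref{sec:example}, a version of the bipartite collision tester of \cite{dgkr}, nearly attains our bound.

\begin{theorem}\label{thm:tight}
There are absolute constants $c,n_0>0$ such that the following holds for all $n\ge n_0$, $s\ge n_0\log_2n$, and $p\ge1$. There are an integer $k\ge c\,n\min\{ps,n\}/\log_2 n$, a task with $|\cX|=k$, $\ell=1/2$, and $\gamma=0$, and a set $\cP$ such that:
\begin{enumerate}
\item[(a)] some $(n,s,p)$-audit is sound for all populations and always accepts on $\cP$;
\item[(b)] every learner using at most $k/10$ records has expected loss above $0.6$ on some $\theta\in\cP$;
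\item[(c)] every class that contains, for each $\theta\in\cP$, a model of loss at most $0.6$ has at least $e^{0.09k}$ members.
\end{enumerate}
\end{theorem}

Both parts of Theorem~\ref{thm:main} are therefore tight, at constant accuracy, up to a factor $O(p\log^7n)$. The proof is in Appendix~\ref{app:tight}.

\section{Background and Related Work}

\noindent\textbf{Less discriminatory algorithms.} Black et al.~\cite{black} argue that developers should have a duty to search for LDAs. Gillis et al.~\cite{gillis} and Laufer et al.~\cite{laufer} study the computation of LDAs, and Hays et al.~\cite{hays} certify when a search may stop. The proposal to establish existence from small models is due to Cen et al.~\cite{cen}. We study the limits of all such methods.

\medskip\noindent\textbf{Certifying versus learning.} Kong and Valiant~\cite{kong} show that attainable accuracy can sometimes be estimated from far fewer samples than learning requires. In the other direction, Vadhan~\cite{vadhan} and Kothari and Livni~\cite{kothari} convert algorithms that distinguish structure from noise into learners. The latter turn $n$ samples into $O(n^3/\varepsilon^2)$. These are the closest precedents for Theorem~\ref{thm:main}. They preserve computational efficiency, which we do not, but they take no account of memory. The idea of fooling a test with simulated labels appears in outcome indistinguishability~\cite{oi}, and Dwork and Tankala~\cite{tankala} apply it to property testers.

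\medskip\noindent\textbf{Testing with bounded memory.} Lower bounds on the product of memory and samples are known for uniformity testing, in one pass~\cite{dgkr} and in several~\cite{lilyu}. They are also known for distinguishing permutations from functions~\cite{dinur}, and for needle and planted-structure problems~\cite{braverman,garg}; see also \cite{hds}. These results use the structure or the likelihood ratios of the problem at hand. Theorem~\ref{thm:main} derives such a tradeoff from the hardness of learning alone. The closest proof is that of Li and Lyu~\cite{lilyu}, who, building on \cite{dinur}, reduce streaming to deciding whether two players' hidden parameters are equal or independent. We use that reduction. Their prior consists of independent signs, and for it they obtain a linear dependence on $p$, which is better than ours.

\medskip\noindent\textbf{Proof techniques.} Theorem~\ref{thm:definetti} is in the spirit of finite de Finetti theorems~\cite{df}. Conditioning on extra samples to reduce correlation is the pinning method~\cite{montanari,rt}. Lemma~\ref{lem:regular} uses the convex envelope description of strong data processing~\cite{agkn}, and the first step of Lemma~\ref{lem:two} is an inequality of Hadar et al.~\cite{hlps}. The refresh operation draws on the supersample of Steinke and Zakynthinou~\cite{sz} and on the iterated replacement used in the sunflower bound of \cite{alwz}. The learner in Theorem~\ref{thm:main}(a) is the standard progressive mixture~\cite{yb}.

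\section{Conclusion, Limitations, and Future Work}

Small audits can soundly establish LDAs that they cannot build. Their reach is the product of their memory and their data. Several limitations remain.
\begin{enumerate}
\item The upper bound scales with $p^2$ and the matching audit with $p$. We have not optimized constants or logarithms, so the law describes growth rates and should not be used as a numerical threshold.
\item All passes use the same order. An audit that reshuffles its whole sample between epochs is covered only with $s_*=n$.
\item Our learner knows $\mu$ and need not be computationally efficient. The models in $\cG$ have short descriptions but may be expensive to evaluate.
\item Audits that are sound only under a nonconvex assumption fall outside Definition~\ref{def:cert}. The data generating process of \cite{cen} is such an assumption. Our result shows that any extrapolation beyond $M$ must rest on an assumption of this kind.
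\item We use the fact that demographic parity does not depend on the labels. Criteria such as equalized odds would need a further argument.
\end{enumerate}

\appendix

\section{Helpful Lemmas}\label{app:lemmas}

\begin{lemma}[A short hint makes any prior regular]\label{lem:regular}
Let $\Theta$ have any prior $\pi$, and let $Z\sim P_\Theta^M$. There is a finite-valued $Q$ such that $I(Q;\Theta)\le4I(\Theta;Z)$ and every posterior $\law(\Theta\mid Q=q)$ is $M$-regular.
\end{lemma}

\begin{proof}
For a prior $\pi'$ on the support of $\pi$, let $g(\pi')=H(Z)-\frac14H(\Theta)$, computed under $\pi'$. Choosing a finite-valued $Q$ that is independent of $Z$ given $\Theta$ is the same as writing $\pi$ as a finite average of posteriors $\pi_Q$. For any such choice,
\[
\E\,g(\pi_Q)-g(\pi)=\tfrac14I(Q;\Theta)-I(Q;Z).
\]
The function $g$ is continuous on a finite-dimensional simplex, so the convex hull of its graph is compact. Hence some $Q$ minimizes $\E\,g(\pi_Q)$. Comparing it with a constant gives $I(Q;\Theta)\le4I(Q;Z)\le4I(\Theta;Z)$. If one of its posteriors were not $M$-regular, the same identity would let us split that posterior and lower $\E\,g(\pi_Q)$ further.
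\end{proof}

\begin{lemma}[Refresh]\label{lem:refresh}
Let $L\ge1$, $m\le2^L$, and $\emptyset\ne B\subseteq\cZ^m$. There are Markov kernels $\Rf_B$ from $B\times\cZ^{mL}$ to $B$ and $q_B$ from $\cZ^{mL}$ to $\cZ^m$, neither depending on the population, with the following properties. Let $P=P_\theta$ satisfy $P^m(B)>0$. Let $U\sim P^m(\cdot\mid B)$ and $R\sim P^{mL}$ be independent, and let $\widetilde U\sim\Rf_B(U,R)$. Then:
\begin{enumerate}
\item[(a)] $\widetilde U$ has the same law as $U$;
\item[(b)] $\E\,\KL\big(\law(\widetilde U\mid R)\,\|\,q_B(R)\big)\le2(L+1)\ln\frac1{P^m(B)}+1$;
\item[(c)] if $B=\cZ^m$, then $\widetilde U$ is a function of $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $B=\cZ^m$, let both kernels return the first $m$ records of $R$. Otherwise, write $\kappa=\ln(1/P^m(B))$ and proceed in two steps.

\paragraph{Step 1: One round of swaps.} For $u,r\in\cZ^m$ and $\omega\in\{0,1\}^m$, let $(u^\omega,r^\omega)$ be the result of exchanging $u_i$ and $r_i$ wherever $\omega_i=1$. Let $c(u,r)$ be the number of $\omega$ with $u^\omega\in B$, which is positive when $u\in B$. One round picks such an $\omega$ uniformly and returns $u^\omega$.

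When $u\sim P^m(\cdot\mid B)$ and $r\sim P^m$ are independent, the probability of $(u,r,\omega)$ is proportional to
\[
P^m(u)\,P^m(r)\,\mathbf 1[u\in B]\,\mathbf 1[u^\omega\in B]\,/\,c(u,r).
\]
The involution $(u,r)\mapsto(u^\omega,r^\omega)$ preserves both $P^m(u)P^m(r)$ and $c(u,r)$, and it exchanges the two indicators. Hence $u^\omega$ has the same law as $u$. The same symmetry gives
\[
\E\frac{2^m}{c(u,r)}=e^\kappa\sum_{u,r:\,c(u,r)>0}P^m(u)P^m(r)\,\frac{\sum_\omega\mathbf 1[u^\omega\in B]}{c(u,r)}\le e^\kappa .
\]
By Jensen's inequality, $\E\ln(2^m/c(u,r))\le\kappa$.

\paragraph{Step 2: Repeating $L$ times.} Split $R$ into $L$ blocks of length $m$. Let $\Rf_B$ start from $U$ and run one round with each block in turn. Step 1 gives (a).

Let $\boldsymbol\omega$ collect the $L$ swap vectors. Define a reference law under which $U\sim P^m$, $R\sim P^{mL}$, and a uniform $\boldsymbol\omega$ are independent. With respect to it, the true law of $(U,R,\boldsymbol\omega)$ has density $e^\kappa\prod_{l=1}^L(2^m/c_l)$ on its support, where $c_l$ is the count in round $l$. By Step 1, the divergence from the reference law is at most $(L+1)\kappa$.

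Let $S$ be the set of positions that are never swapped. Under the reference law, $\E\,2^{|S|}=(1+2^{-L})^m\le e$. The Donsker--Varadhan inequality then gives, under the true law,
\[
(\ln2)\,\E|S|\le(L+1)\kappa+1 .
\]
The output $\widetilde U$ is a function of $(R,\boldsymbol\omega,U_S)$. Let $q_B(R)$ apply the same function to a uniform $\boldsymbol\omega$ and to entries $U_S$ drawn i.i.d.\ from $P_{1/2}$, the record law with fair labels. By data processing, the divergence of $(R,\boldsymbol\omega,U_S)$ from its reference law is at most $(L+1)\kappa$. Since $P\le2P_{1/2}$ pointwise, replacing $P$ by $P_{1/2}$ in the reference law of $U_S$ adds at most $(\ln2)\,\E|S|$. The marginal of $R$ is the same throughout, so a further use of data processing gives (b).
\end{proof}

The next two lemmas share the following setting, in which $L\ge1$ and $m\le2^L$. Let $\Theta=(\Theta_1,\Theta_2)$ be a finitely supported random pair of populations. A \emph{batch} consists of $mL$ records from $P_{\Theta_1}$ and $mL$ records from $P_{\Theta_2}$. Given $\Theta$, independently draw $U\sim P_{\Theta_1}^m$, $V\sim P_{\Theta_2}^m$, and batches $G_1,G_2,\dots$. Write $Z_j=(G_1,\dots,G_j)$.

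The \emph{$j$-resampling} of $\Theta$ is the pair $(\Theta_1',\Theta_2')$ obtained by drawing $Z_j$ from its marginal law and then drawing $\Theta_i'\sim\law(\Theta_i\mid Z_j)$ independently for $i=1,2$. Each $\Theta_i'$ has the same law as $\Theta_i$.

\begin{lemma}[Resampling is hard to detect]\label{lem:two}
Alice holds $U$ and Bob holds $V$. They run a deterministic protocol with $T\ge2$ alternating messages of $s$ bits each. Let $\nu$ be the law of the transcript, and let $\nu_j$ be its law when $\Theta$ is replaced by its $j$-resampling. Then
\[
\sum_{j\ge T}\KL(\nu\,\|\,\nu_j)\le\min\{5LT^2s,\;m\}.
\]
\end{lemma}

\begin{proof}
Let $\Pi_t$ denote the first $t$ messages. The inputs consistent with $\Pi_t$ form a rectangle $B_t\times C_t$, and each message changes only the speaker's side. Given $(\Theta,\Pi_t)$, the inputs are independent, with laws $P_{\Theta_1}^m(\cdot\mid B_t)$ and $P_{\Theta_2}^m(\cdot\mid C_t)$.

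\paragraph{Step 1: Reducing to single messages.} Fix a value of $Z_j$. Let $\mathsf P$ be the conditional law of $(U,V)$ and let $\mathsf Q$ be the product of its marginals. Then $\mathsf Q$ is the conditional law of the inputs after resampling. By the chain rule,
\[
I_{\mathsf P}(U;V)=\KL(\mathsf P_{\Pi_T}\|\mathsf Q_{\Pi_T})+\E_{\mathsf P}\,\KL(\mathsf P_{UV\mid\Pi_T}\|\mathsf Q_{UV\mid\Pi_T}).
\]
A product law conditioned on a rectangle is a product law, so the last term is at least $I_{\mathsf P}(U;V\mid\Pi_T)$. Averaging over $Z_j$ and using the convexity of $\KL$,
\begin{equation}\label{eq:hlps}
\KL(\nu\|\nu_j)\le I(U;V\mid Z_j)-I(U;V\mid\Pi_T,Z_j)=\sum_{t=0}^{T-1}\lambda_t(j).
\end{equation}
Here $\lambda_t(j)$ is the mutual information between message $t+1$ and the listener's input, given $(\Pi_t,Z_j)$. The equality is the chain rule, since each message is a function of the speaker's input and the earlier messages.

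The block $V$ has the same joint law with $(U,Z_j)$ as a part of $G_{j+1}$. Hence
\[
\sum_{j\ge0}I(U;V\mid Z_j)\le\sum_{j\ge0}I(U;G_{j+1}\mid Z_j)\le I(U;\Theta)\le m .
\]
This proves the bound $m$. It remains to prove the bound $5LT^2s$.

\paragraph{Step 2: Refreshing both inputs.} Draw two further batches $R$ and $R'$, independent of each other and of everything else given $\Theta$. For each $t$, let
\[
U_t\sim\Rf_{B_t}(U,R),\qquad V_t\sim\Rf_{C_t}(V,R'),
\]
using the $\Theta_1$-records of $R$, the $\Theta_2$-records of $R'$, and independent randomness. When Alice sends message $t+1$, we have $C_{t+1}=C_t$, and we take $V_{t+1}=V_t$. When Bob sends it, we take $U_{t+1}=U_t$. We will use two facts.
\begin{enumerate}
\item[(F1)] Given $(\Theta,\Pi_t)$, the triples $(U,R,U_t)$ and $(V,R',V_t)$ and the sequence $(G_j)$ are independent. Under this conditioning, $U_t$ has the law of $U$ and $V_t$ has the law of $V$, by Lemma~\ref{lem:refresh}(a).
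\item[(F2)] The batches $R$ and $G_{j+1}$ have the same joint law with $(\Theta,U,V,R',V_t,Z_j)$. Likewise, $R'$ and $G_{j+1}$ have the same joint law with $(\Theta,U,V,R,U_t,Z_j)$.
\end{enumerate}
The probability of $\Pi_t$ given $\Theta$ is $P^m_{\Theta_1}(B_t)P^m_{\Theta_2}(C_t)$, so $\E\ln(1/P^m_{\Theta_2}(C_t))\le H(\Pi_t\mid\Theta)\le Ts$. The law $q_{C_t}(R')$ depends only on $(\Pi_t,R')$. Lemma~\ref{lem:refresh}(b) therefore gives
\begin{equation}\label{eq:h}
I(\Theta;V_t\mid\Pi_t,R')\le h:=2(L+1)Ts+1,
\end{equation}
and the same bound holds for $I(\Theta;U_t\mid\Pi_t,R)$. Define the potential
\[
\Psi_t(j)=I(U_t;V_t\mid\Pi_t,R,R',Z_j).
\]
By Lemma~\ref{lem:refresh}(c), $\Psi_0(j)=0$.

\paragraph{Step 3: The effect of one message.} Suppose Alice sends message $t+1$, and call it $W$. (For Bob, exchange the two sides throughout.) Define
\begin{gather*}
a_t(j)=I(W;R'\mid\Pi_t,Z_j),\qquad b_t(j)=I(W;V_t\mid\Pi_t,R',Z_j),\\
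e_t(j)=I(R;V_t\mid\Pi_t,R',Z_j).
\end{gather*}
By (F1) and the chain rule,
\begin{equation}\label{eq:lambda}
\lambda_t(j)=I(W;V_t\mid\Pi_t,Z_j)\le a_t(j)+b_t(j).
\end{equation}
By (F2), we may replace $R'$ in $a_t(j)$, and $R$ in $e_t(j)$, by $G_{j+1}$. Both sums over $j$ then telescope. The sequence $(G_j)$ is independent of $(V_t,\Pi_t,R')$ given $\Theta$, so by \eqref{eq:h},
\begin{equation}\label{eq:sums}
\sum_{j\ge0}a_t(j)\le H(W)\le s,\qquad\sum_{j\ge0}e_t(j)\le I(\Theta;V_t\mid\Pi_t,R')\le h .
\end{equation}
Finally, for $j\ge1$,
\begin{align}
b_t(j)+\Psi_{t+1}(j-1)
&=I(W,U_{t+1};V_t\mid\Pi_t,R,R',Z_{j-1})&&\text{(F2), chain rule}\nonumber\\
&\le I(U;V_t\mid\Pi_t,R,R',Z_{j-1})&&\text{data processing}\nonumber\\
&=I(U;V_t\mid\Pi_t,R',Z_j)&&\text{(F2)}\nonumber\\
&=I(U_t;V_t\mid\Pi_t,R',Z_j)&&\text{(F1)}\nonumber\\
&\le e_t(j)+\Psi_t(j)&&\text{chain rule.}\label{eq:step}
\end{align}
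The second line holds because $(W,U_{t+1})$ is generated from $(U,\Pi_t,R)$ and independent randomness.

\paragraph{Step 4: Summing over messages.} Let $\Sigma_t=\sum_{j\ge T-t}\Psi_t(j)$. For $t<T$, sum \eqref{eq:step} over $j\ge T-t$ and apply \eqref{eq:sums} to get
\[
\sum_{j\ge T}b_t(j)+\Sigma_{t+1}\le h+\Sigma_t .
\]
Since $\Sigma_0=0$, every $\Sigma_t$ is finite, and $\sum_{t<T}\sum_{j\ge T}b_t(j)\le Th$. Together with \eqref{eq:hlps}, \eqref{eq:lambda}, and \eqref{eq:sums}, this gives
\[
\sum_{j\ge T}\KL(\nu\|\nu_j)\le T(s+h)\le(2L+3)T^2s\le5LT^2s.\qedhere
\]
\end{proof}

\begin{lemma}[Resampling halves the dependence]\label{lem:contract}
Suppose that $\Theta_1$ and $\Theta_2$ each have an $M$-regular law and that $jmL\le M$. Then the $j$-resampling satisfies
\[
I(\Theta_1';\Theta_2')\le\min\big\{\tfrac12I(\Theta_1;\Theta_2),\;2M\big\}.
\]
\end{lemma}

\begin{proof}
Write $Z_j=(Z^1,Z^2)$, where $Z^i$ consists of the records from $P_{\Theta_i}$. Compare the law of $(\Theta_1',Z^1,\Theta_2',Z^2)$ with $\law(\Theta_1,Z^1)\otimes\law(\Theta_2,Z^2)$. The likelihood ratio is
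\[
\frac{\Pr(z^1,z^2)}{\Pr(z^1)\Pr(z^2)}\cdot\frac{\Pr(\theta_1\mid z^1,z^2)}{\Pr(\theta_1\mid z^1)}\cdot\frac{\Pr(\theta_2\mid z^1,z^2)}{\Pr(\theta_2\mid z^2)} .
\]
Taking its expected logarithm and applying data processing,
\begin{align*}
I(\Theta_1';\Theta_2')&\le I(Z^1;Z^2)+I(\Theta_1;Z^2\mid Z^1)+I(\Theta_2;Z^1\mid Z^2)\\
&\le I(\Theta_1,Z^1;Z^2)+I(\Theta_2,Z^2;Z^1)\\
&=I(\Theta_1;Z^2)+I(\Theta_2;Z^1).
\end{align*}
The last line holds because $Z^1$ and $Z^2$ are independent given either population. Now $Z^2$ has at most $M$ records and is independent of $\Theta_1$ given $\Theta_2$. Thus $I(\Theta_1;Z^2)$ is at most $\frac14I(\Theta_1;\Theta_2)$ by regularity, and at most $M$ by \eqref{eq:onebit}. The other term is symmetric.
\end{proof}

\section{Proof of Theorem~\ref{thm:definetti}}\label{app:definetti}

\paragraph{Step 1: Reductions.} It suffices to prove the bound for each value of the seed, so assume that the audit is deterministic. Pad the stream with ignored records until $n=2^L$. This at most doubles each of $n$ and $s_*$, so it suffices to prove the bound for $n=2^L$ with $13$ in place of $26$. We may assume that $M\ge2ns_*L$, since otherwise that bound exceeds $1$.

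If $p^2s>n$, replace the audit by an equivalent one-pass audit that stores all its records, and keep $s_*=n$. In either case, with $T=2p$ and any $m\le n/2$,
\begin{equation}\label{eq:params}
\min\{5LT^2s,m\}\le20Ls_*\qquad\text{and}\qquad T\le2s_*\le\frac{M}{2mL}.
\end{equation}

\paragraph{Step 2: Halving the stream.} For $m=1,2,4,\dots,n$, let $\mathsf H_m$ be the following law on streams. Cut the stream into consecutive blocks of length $m$, draw an independent population from $\pi$ for each block, and fill each block with records from its population. The audit accepts with probability $\E_\pi\acc(\Theta)$ under $\mathsf H_n$, and with probability $\acc(\bar\theta)$ under $\mathsf H_1$.

Fix $m\le n/2$ and group the blocks into adjacent pairs $(U_b,V_b)$, for $b=1,\dots,n/(2m)$. A \emph{configuration} $\Gamma$ assigns to each $b$ a coupling $\Gamma_b$ of $\pi$ with itself. It defines a law on streams: independently for each $b$, draw two populations from $\Gamma_b$ and use them to fill $U_b$ and $V_b$. Diagonal couplings give $\mathsf H_{2m}$, and product couplings give $\mathsf H_m$.

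\paragraph{Step 3: Resampling all pairs at once.} We claim that, for any configuration $\Gamma$, there are integers $j_b\le M/(mL)$ such that replacing each $\Gamma_b$ by its $j_b$-resampling $\Gamma_b'$ changes the acceptance probability by at most
\[
\tau=L\sqrt{10\,ns_*/M}.
\]
Let the \emph{trace} be the list of the audit's states at all block boundaries in all passes. It determines the decision. The streams with a given trace form a product set $\prod_b(B_b\times C_b)$. Here $B_b$ is the set of values of $U_b$ that, in every pass, take the recorded incoming state to the recorded outgoing state, and $C_b$ is the corresponding set for $V_b$. Different pairs are independent, so the divergence between the laws of the trace under $\Gamma$ and $\Gamma'$ equals
\begin{equation}\label{eq:trace}
\sum_b\E_\Gamma\ln\frac{\Pr_{\Gamma_b}(B_b\times C_b)}{\Pr_{\Gamma_b'}(B_b\times C_b)} .
\end{equation}

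Consider term $b$, and condition on all records outside pair $b$. This does not change the law of pair $b$. The audit now becomes a deterministic protocol between the holders of $U_b$ and $V_b$. Its $T$ messages are the states after $U_b$ and after $V_b$ in each pass. The state entering $U_b$ is determined by the earlier messages and the fixed outside records. The final rectangle of this protocol is $B_b\times C_b$. Hence term $b$ is the average, over the outside records, of the quantity $\KL(\nu\|\nu_{j_b})$ in Lemma~\ref{lem:two}.

The outside records are drawn under $\Gamma$, so their law does not depend on any of the indices being chosen. By Lemma~\ref{lem:two} and \eqref{eq:params}, the values of term $b$ for all $j_b\ge T$ sum to at most $20Ls_*$. By \eqref{eq:params}, at least $M/(2mL)$ integers lie in $[T,M/(mL)]$. One of them makes term $b$ at most $40mL^2s_*/M$. With these choices, \eqref{eq:trace} is at most $20nL^2s_*/M$. Pinsker's inequality proves the claim.

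\paragraph{Step 4: Iterating to independence.} Start from $\mathsf H_{2m}$ and apply Step 3 a total of $r=\lceil2\log_2M\rceil$ times. All marginals remain equal to $\pi$. By Lemma~\ref{lem:contract}, each coupling then has mutual information at most $2M\cdot2^{-(r-1)}\le4/M$. The resulting law on streams has divergence at most $(n/2)(4/M)$ from $\mathsf H_m$, so their total variation distance is at most $\sqrt{n/M}\le\tau$.

The acceptance probabilities under $\mathsf H_{2m}$ and $\mathsf H_m$ thus differ by at most $(r+1)\tau\le4\tau\log_2M$. Summing over the $L$ values of $m$ gives
\[
\big|\E_\pi\acc(\Theta)-\acc(\bar\theta)\big|\le4\sqrt{10}\,L^2(\log_2M)\sqrt{ns_*/M},
\]
and $4\sqrt{10}<13$. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:power}}\label{app:main}

\paragraph{Step 1: An LDA that depends only on the hint.} Since $s_*\le n$, we have $\log_2M\le(\log_2C_0+9)\log_2n$ for $C_0\ge1$. The bound in Theorem~\ref{thm:definetti} is then at most $104(\log_2C_0+9)/\sqrt{C_0}$. Fix $C_0$ so that this is at most $1/4$.

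Let $\Theta$ have any prior on $\cP$, and let $Q$ be the hint from Lemma~\ref{lem:regular}. Each posterior is $M$-regular and supported on $\cP$. By Theorem~\ref{thm:definetti}, its mean $\bar\theta_Q$ satisfies $\acc(\bar\theta_Q)\ge\frac23-\frac14>\frac13$. This mean lies in the convex hull of $\cP$, so soundness gives a model $f_Q\in\cF_\gamma$ with $\cL(\bar\theta_Q,f_Q)\le\ell$. Since $\cL$ is affine in the population,
\begin{equation}\label{eq:bayes}
\E\,\cL(\Theta,f_Q)\le\ell\qquad\text{and}\qquad I(f_Q;\Theta)\le I(Q;\Theta)\le4I_M(\cP).
\end{equation}

\paragraph{Step 2: Removing the prior.} Fix $\beta>0$. For a distribution $\rho$ on $\cF_\gamma$, define
\[
\Phi(\rho,\theta)=-\ln\sum_f\rho(f)\,e^{-\beta\cL(\theta,f)} .
\]
The Gibbs variational principle gives $\Phi(\rho,\theta)\le\beta\,\E_{f\sim q}\cL(\theta,f)+\KL(q\|\rho)$ for every distribution $q$. Take $\rho=\law(f_Q)$ and $q=\law(f_Q\mid\Theta=\theta)$, and average over $\theta$. By \eqref{eq:bayes}, every prior on $\cP$ admits a $\rho$ with $\E\,\Phi(\rho,\Theta)\le\beta\ell+4I_M(\cP)$.

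The function $\Phi$ is convex and continuous in $\rho$, which ranges over a compact simplex. By the minimax theorem, every finite subset of $\cP$ admits a $\rho$ that satisfies the bound at all of its points. By compactness, there is a single $\rho$ such that
\begin{equation}\label{eq:free}
\Phi(\rho,\theta)\le\beta\ell+4I_M(\cP)\qquad\text{for all }\theta\in\cP.
\end{equation}

\paragraph{Step 3: Proof of part (a).} Take $\beta=D+1$ and the corresponding $\rho$. For a record $z$, let $f[z]$ be the probability that $f$ assigns to its label. Given records $z_1,\dots,z_D$, let $f_t$ be the average of the models in $\cF_\gamma$ with weights proportional to $\rho(f)\prod_{i\le t}f[z_i]$. The learner outputs $\hat f=\frac1{D+1}\sum_{t=0}^Df_t$. Since $\Delta$ is convex, $\Delta(\hat f)\le\gamma$.

Let $z_{D+1}$ be one more independent record. The product $\prod_{t=0}^Df_t[z_{t+1}]$ telescopes, which gives
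\[
\sum_{t=0}^D\E\,\cL(\theta,f_t)=\E\Big[-\ln\sum_f\rho(f)\prod_{i=1}^{D+1}f[z_i]\Big]\le\Phi(\rho,\theta).
\]
The inequality is Jensen's, applied to the concave map $v\mapsto-\ln\sum_f\rho(f)e^{-v_f}$. Part (a) follows from \eqref{eq:free} and the convexity of $\cL$ in the model.

\paragraph{Step 4: Proof of part (b).} Take $\beta=(3M+1)/\varepsilon$ and the corresponding $\rho$. For $\theta\in\cP$, let $\cG_\theta=\{f\in\cF_\gamma:\cL(\theta,f)\le\ell+\varepsilon\}$. By \eqref{eq:free}, the sum defining $\Phi$ is at least $e^{-\beta\ell-3M}$. Models outside $\cG_\theta$ contribute at most $e^{-\beta\ell-3M-1}$ to it, and models inside contribute at most $\rho(\cG_\theta)$. Since $\ell,\varepsilon\le1$,
\[
\rho(\cG_\theta)\ge(1-e^{-1})\,e^{-\beta\ell-3M}\ge e^{-8M/\varepsilon}.
\]
Each $\cG_\theta$ is cut out by a halfspace in the vector $(\ln f,\ln(1-f))\in\mathbb R^{4|\cX|}$, so these sets have VC dimension at most $4|\cX|+1$. The net theorem~\cite{behw} states that, for a set system of VC dimension $d$, a probability measure, and $w\in(0,1/2]$, some $O((d/w)\log(1/w))$ points meet every set of measure at least $w$. Applying it with $w=e^{-8M/\varepsilon}$ gives $\cG$. \qed

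\paragraph{Proof of Corollary~\ref{cor:power}.} Under any prior on $\cP$, the information $I(\Theta;z_{t+1}\mid z_1,\dots,z_t)$ is the expected excess loss of the posterior mean after $t$ records. No learner has smaller expected loss under the prior, so by (i) this information is at most $b(t+1)^{-\alpha}$. Summing over $t<M$ gives $I_M(\cP)\le bM^{1-\alpha}/(1-\alpha)$.

Choose an integer $K$ with $K^{1-\alpha}\ge8b/(a(1-\alpha))$ and set $D+1=KM$. By (ii) and Theorem~\ref{thm:main}(a),
\[
\ell_\infty+a(KM)^{-\alpha}\le\ell+\frac{4bM^{-\alpha}}{(1-\alpha)K}\le\ell+\frac a2(KM)^{-\alpha}.
\]
The claim follows with $c=\frac a2K^{-\alpha}$. \qed

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\paragraph{Step 1: The task and the audit.} Let
\[
r_0=\lfloor s/(4\log_2n)\rfloor,\qquad r=\min\{pr_0,\lfloor n/2\rfloor\},\qquad k=\lfloor rn/48\rfloor .
\]
For large $n_0$, the integer $k$ has the claimed size and satisfies $k\ge rn/96$, and $r$ exceeds any fixed constant. Let $\mu$ be uniform on $\{1,\dots,k\}\times\{0,1\}$. Let $\cF$ consist of all models with values in $\{0.1,0.9\}$. Let $\cP$ consist of the populations $\theta_g(x,a)=g(x)$ for $g\in\{0,1\}^k$.

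The audit splits the first $r$ records into at most $p$ groups of size at most $r_0$. In each pass it stores the pairs $(X,Y)$ of one group and compares them with records $r+1,\dots,n$. It rejects if it ever finds equal features with different labels, and accepts otherwise. It needs at most $2(2k)^{r_0}\le2^s$ states, and it always accepts on $\cP$.

\paragraph{Step 2: Soundness.} Let $\theta$ be any population. Write $\eta(x)=\frac12(\theta(x,0)+\theta(x,1))$ and $d=\E\min\{\eta(X),1-\eta(X)\}$. The model that outputs $0.9$ when $\eta(x)\ge\frac12$, and $0.1$ otherwise, has gap $0$ and loss $\ln(10/9)+d\ln9$. This loss is below $1/2$ when $d\le1/6$. So if $\theta$ has no LDA, then $d>1/6$.

For $i\le r$, let $\xi_i\in[0,1]$ be the probability that a fresh label at $X_i$ differs from $Y_i$. These variables are i.i.d.\ with mean $\E[2\eta(X)(1-\eta(X))]\ge d>1/6$. By Chebyshev's inequality, $\sum_i\xi_i\ge r/8$ except with probability $144/r$. The expected number of $i\le r$ whose features repeat earlier ones is at most $r^2/(2k)\le48r/n$. By Markov's inequality, this number is at most $r/24$ except with probability $1152/n$.

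For large $n_0$, both events hold with probability at least $5/6$. When they do, each later record independently causes a rejection with probability at least $(r/8-r/24)/k=r/(12k)$. There are at least $n/2$ later records, so
\[
\acc(\theta)\le\tfrac16+e^{-rn/(24k)}\le\tfrac16+e^{-2}<\tfrac13 .
\]
This proves (a).

\paragraph{Step 3: Lower bounds.} Draw $g$ uniformly. With at most $k/10$ training records, a test point has unseen features with probability at least $0.9$. Its label is then a fair coin independent of the learner's prediction. The average loss is therefore at least $0.9\ln2>0.6$, which proves (b).

For any model $f$, the Cauchy--Schwarz inequality gives
\[
\sum_ge^{-k\cL(\theta_g,f)}=\prod_{x=1}^k\Big(\sqrt{f(x,0)f(x,1)}+\sqrt{(1-f(x,0))(1-f(x,1))}\Big)\le1 .
\]
Hence $f$ has loss at most $0.6$ on at most $e^{0.6k}$ of the $2^k$ populations. Covering all of them takes at least $e^{(\ln2-0.6)k}\ge e^{0.09k}$ models, which proves (c). \qed

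\end{document}
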